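# The risk of individual players in the scenario approach to uncertain games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $M$ players, each choosing $m$ variables subject to convex constraints generated by the same $N$ samples. The scenario approach bounds by order $Mm/N$ the probability that a new sample makes the equilibrium infeasible for some player. Paccagnan and Campi asked for tight bounds on the risk of a single player. We answer this question in two steps. First, for $m\ge2$ the worst-case tail of one player's risk is exactly that of a program in all $Mm$ variables, even in strongly monotone games. No splitting, subsampling or discarding of the data improves the order. Second, the dependence on $M$ disappears if each player contracts its feasible set by a fraction $\eta$. Every point of the contracted set has risk $O(m\ln(m/\eta)/N)$, with no monotonicity, uniqueness, non-degeneracy or Lipschitz assumption. A matching construction shows that, for small $\eta$, the individual risk attainable within relative distance $\eta$ of the equilibrium has worst-case order $m\min\{M,\ln(1/\eta)\}/N$.

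## I. Introduction

Agents in a market or a network often plan against a common record of past events, such as demand profiles or weather data. Each agent protects itself against the recorded events and reacts to the choices of the others. It wants to know how often its own plan will fail.

Let $\delta_1,\dots,\delta_N$ be independent samples from an unknown probability $\mathbb P$ on $\Delta$. Each player $j\in\{1,\dots,M\}$ solves

$$
\min_{x^j} J^j(x^j,x^{-j})\quad\text{s.t.}\quad x^j\in K^j\doteq\bigcap_{i=1}^N\mathcal X^j_{\delta_i}\subset\mathbb R^m. \tag{1}
$$

A player acting alone would violate a new constraint with probability of order $m/N$ [2], [3]. For the Nash equilibrium of (1), Paccagnan and Campi [1] bound the probability that *some* player's constraint is violated. They use this joint bound, whose a-priori order is $Mm/N$, for each player separately. They close by asking for tight bounds on individual risks. Thus: *is a player's risk governed by its own dimension, or by that of the whole game?*

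**Related works.** Individual risks have been studied when each agent or constraint has its own independent dataset [6], [7], most recently in [8]. These analyses rely on independence across datasets, which fails in (1). For shared data, [9] and [10] certify an equilibrium, or a set of equilibria, as a whole. In [11], the entire feasible region is certified a posteriori for affine constraints, and a bound independent of $M$ is obtained for a structured class of aggregative costs.

A bound that is uniform over $K^j$ is automatically independent of $M$. Such a-priori bounds are known when the constraints have finite VC dimension [12]. They are also known when constraint functions with a known Lipschitz or norm bound are enforced with a margin [13], [14]. General convex constraints come with neither property. Theorem 2 below is closest in spirit to the covering argument of [13], but it is affine invariant and contains no problem-dependent constant.

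**Contributions.**

i) We determine the worst-case tail of an individual risk at the sampled equilibrium. It equals the worst-case tail of the joint risk. The order $Mm/N$ persists under every allocation of samples to players (Theorem 1).

ii) We prove a uniform feasibility theorem for arbitrary convex constraints (Theorem 2). It gives approximate equilibria whose individual risk bounds do not depend on $M$.

iii) We prove a matching lower bound (Theorem 3), which determines the trade-off between accuracy and individual risk.

iv) We show that the exact equilibrium obeys a bound in the player's own dimension after a small random change of a linear cost term (Theorem 4).

v) We carry i) and ii) over to games with uncertain costs.

**Organization.** Section II sets up the problem. Section III presents the main results, and Section IV treats uncertain costs. The longer proofs are in the Appendix.

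## II. Sampled games and individual risk

Write $n=Mm$. As in [1], all quantities are assumed measurable.

**Standing Assumption.** The sets $\mathcal X^j_\delta$ are closed convex subsets of a compact convex set $\mathcal X^j_0\subset\mathbb R^m$, to which player $j$ is always restricted. Their finite intersections have nonempty interior. On $\mathcal X_0=\prod_j\mathcal X_0^j$, each $J^j$ is continuously differentiable, and convex in $x^j$.

Nash equilibria of (1) then exist. They are the solutions of the variational inequality on $\prod_jK^j$ with operator $F=(F^j)_j$, where $F^j=\nabla_{x^j}J^j$. If $F$ is strongly monotone, there is exactly one equilibrium $x_\star$ [15]. A sample is *of support* if its removal changes $x_\star$.

**Definition 1 (Risk).** The individual risk of player $j$ is $V^j(x^j)=\mathbb P\{\delta:x^j\notin\mathcal X^j_\delta\}$. The joint risk is $V(x)=\mathbb P\{\delta:x^j\notin\mathcal X^j_\delta\text{ for some }j\}$.

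**Definition 2 (Regular game).** A game, together with $\mathbb P$, is *regular* if $F$ is strongly monotone on $\mathcal X_0$ and, for every $N$, the support samples alone almost surely reproduce $x_\star$.

These are the monotonicity and non-degeneracy conditions of [1, Cor. 1]. Let

$$
B_{N,d}(\varepsilon)=\sum_{i=0}^{d-1}\binom Ni\varepsilon^i(1-\varepsilon)^{N-i}.
$$

For $N\ge d$, this is the upper tail of the $\mathrm{Beta}(d,N-d+1)$ law, whose mean is $d/(N+1)$.

A regular game has at most $n$ support samples [1, Thm. 1], and adding samples changes $x_\star$ exactly when $x_\star$ violates one of them. For non-degenerate decision rules with these two properties, the risk has tail at most $B_{N,n}$ (see [4] and [5, Eq. (9)]). Hence, for $N\ge n$,

$$
\mathbb P^N[V^j(x^j_\star)>\varepsilon]\le\mathbb P^N[V(x_\star)>\varepsilon]\le B_{N,n}(\varepsilon). \tag{2}
$$

One might hope to improve on (2) by giving different data to different players.

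**Definition 3 (Allocation rule).** An allocation rule selects sets $S_1,\dots,S_M\subseteq\{1,\dots,N\}$. The selection may be randomized and may depend on the game, on $\mathbb P$ and on the samples. The rule returns the equilibrium of the game in which player $j$ enforces only the samples in $S_j$.

This includes data splitting, subsampling, constraint discarding and iterative scenario selection.

## III. Main results: tight bounds on individual risk

### A. The exact equilibrium

**Theorem 1 (Worst-case individual risk).** Let $m\ge2$ and $\gamma>0$. There is a regular game with polyhedral constraints, in which $J^j$ depends only on $x^j$ and $x^{j-1}$, such that the following hold for all $N\ge n$.

(i) For every $j$ and every $0<\varepsilon<1/m-\gamma$,
$$\mathbb P^N[V^j(x_\star^j)>\varepsilon]\ge B_{N,jm}(\varepsilon+\gamma).$$

(ii) The output $x$ of every allocation rule satisfies
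$$\mathbb E\Big[\frac1M\sum_{j=1}^MV^j(x^j)\Big]\ge\frac{n}{2(N+n)}-\gamma.$$

Consequently, for each player $j$ and each $0<\varepsilon<1/m$,

$$
\sup_{\text{regular games}}\mathbb P^N[V^j(x^j_\star)>\varepsilon]=B_{N,Mm}(\varepsilon). \tag{3}
$$

*Proof.* See the Appendix. ∎

Bounding $V^j$ by $V$, as in [1], therefore loses nothing in the worst case. A player with two variables and one neighbour can carry the risk of the entire game. Yet, once $x^{-j}$ is fixed, that player's program has at most two support constraints. Counting support constraints locally does not give a valid certificate.

The condition $m\ge2$ is needed, since for $m=1$ two samples determine the whole interval $K^j$.

### B. Bounds independent of the number of players

Call $c\in K$ a *centre* of a convex body $K\subset\mathbb R^m$ if $c+(c-y)/m\in K$ for all $y\in K$. By classical results of Minkowski–Radon and of John, the centroid and the centre of the largest inscribed ellipsoid both qualify.

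**Definition 4 (Contracted equilibrium).** Let $c^j$ be any centre of $K^j$, and set $K^j_\eta=(1-\eta)K^j+\eta c^j$. An *$\eta$-contracted equilibrium* is a Nash equilibrium of (1) with each $K^j$ replaced by $K^j_\eta$.

Let $H_m=C_0e^mm^{2m}$, where $C_0\ge1$ is the absolute constant in the quantitative Helly theorem [16], recalled in the Appendix. For $\eta,\beta\in(0,1)$, define

$$
k=\Big\lceil m\ln\frac{m+1}{\eta}+\ln\frac{H_m}{\beta}\Big\rceil,\qquad
\varepsilon_m(\eta,\beta)=\frac{2e\,(2m+k)}{N+1}. \tag{4}
$$

Thus $\varepsilon_m(\eta,\beta)\le C\,[m\ln(2m/\eta)+\ln(1/\beta)]/N$ for an absolute constant $C$.

**Theorem 2 (Uniform probabilistic feasibility).** For every $\mathbb P$, every $N\ge1$ and every $j$,

$$
\mathbb P^N\big[\,V^j(y)\le\varepsilon_m(\eta,\beta)\ \text{ for all }y\in K^j_\eta\,\big]\ge1-\beta.
$$

*Proof.* See the Appendix. ∎

The statement does not involve the costs, so it holds however the other players influence the choice of $y$. No bound tending to zero can hold for $\eta=0$ and $m\ge2$, as Theorem 1 shows when $M$ grows with $N$.

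**Corollary 1 (Individual guarantees in convex games).** An $\eta$-contracted equilibrium exists. Every such equilibrium $x$ satisfies all sampled constraints, and for each $j$

$$
J^j(x)-\min_{y\in K^j}J^j(y,x^{-j})\le\eta\Big[\max_{y\in K^j}J^j(y,x^{-j})-\min_{y\in K^j}J^j(y,x^{-j})\Big]. \tag{5}
$$

For each $j$, with confidence $1-\beta$, all these equilibria satisfy $V^j(x^j)\le\varepsilon_m(\eta,\beta)$. With $\varepsilon_m(\eta,\beta/M)$ in its place, the bound holds for all players at once.

*Proof.* The sets $K^j_\eta\subseteq K^j$ are compact and convex, which gives existence and feasibility. For $y\in K^j$, the deviation $(1-\eta)y+\eta c^j$ is available in the contracted game. By convexity,
$$J^j(x)\le(1-\eta)J^j(y,x^{-j})+\eta J^j(c^j,x^{-j}),$$
which implies (5). The risk bounds follow from Theorem 2 and a union bound. ∎

The number of samples needed to protect every player thus drops from linear to logarithmic in $M$. The game may be non-monotone, degenerate, and have infinitely many equilibria.

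**Computational aspects.** Each player contracts its set on its own. If $K^j$ is a polytope, its largest inscribed ellipsoid is found by convex programming, and the contraction only shifts the right-hand sides of the inequalities. The operator $F$ is unchanged, so the usual equilibrium algorithms still apply.

### C. The trade-off is tight

Call $y\in K^j$ *$\eta$-close* to $x^j_\star$ if $y-x^j_\star\in\eta(K^j-K^j)$. We read $\ln(1/0)$ as $+\infty$.

**Theorem 3 (Lower bound).** Let $m\ge3$, $M,N\ge1$ and $0\le\eta\le1/36$. There are a regular game, in which all players share one strongly convex cost, and a function $R$ of the samples with

$$
\mathbb E[R]\ge1-\exp\Big(-\frac{m\min\{M,\ln(1/\eta)\}}{100\,(N+1)}\Big),
$$

such that the following holds. For every player $j$, every decision $\eta$-close to $x^j_\star$ has risk $V^j\ge R$. The same is true of player $j$'s decision in the $\eta$-contracted equilibrium.

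*Proof.* See the Appendix. ∎

For $\eta=0$, all players incur risk of order $Mm/N$ simultaneously, although they cooperate fully.

**Corollary 2 (Accuracy versus individual risk).** Let $m\ge3$ and $0\le\eta\le\min\{1/m,1/36\}$. Up to absolute constant factors,

$$
\sup_{\text{regular games}}\mathbb E\Big[\inf_{y\ \eta\text{-close to }x_\star^j}V^j(y)\Big]\ \asymp\ \min\Big\{1,\ \frac{m\min\{M,\ln(1/\eta)\}}N\Big\}.
$$

*Proof.* Theorem 3 gives the lower bound. For the upper bound, the choice $y=x^j_\star$ has expected risk at most $n/(N+1)$ by (2), and trivially so if $N<n$. For $\eta>0$, the point $y=(1-\eta)x^j_\star+\eta c^j$ is $\eta$-close to $x_\star^j$ and lies in $K^j_\eta$. Integrating the tail in Theorem 2 bounds its expected risk by $O(m\ln(1/\eta)/N)$. ∎

### D. Exact equilibria with perturbed costs

Instead of contracting its set, a player can randomize its cost.

**Theorem 4 (Perturbed costs).** Suppose $F$ is $\mu$-strongly monotone and $L$-Lipschitz on $\mathcal X_0$. Fix $j$, and suppose $\|F^j\|\le G$ on $\mathcal X_0$ and $\operatorname{diam}\mathcal X^j_0\le D$. Add $\xi^\top x^j$ to $J^j$, where $\xi$ is uniform on $\{\|\xi\|\le\rho\}$ and independent of the samples. For $N>m$, the exact equilibrium $x_\xi$ of the perturbed game satisfies

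$$
\Pr[V^j(x^j_\xi)>\varepsilon]\le\Lambda^mB_{N,m+1}(\varepsilon),\qquad
\Lambda=\Big(2+\frac L\mu\Big)\Big(1+\frac{LD+G}\rho\Big),
$$

where the probability is over the samples and $\xi$.

*Proof.* See the Appendix. ∎

Since $B_{N,m+1}(\varepsilon)\le2^me^{-\varepsilon N/2}$, the risk is at most $2[m\ln(2\Lambda)+\ln(1/\beta)]/N$ with confidence $1-\beta$. The number of players can enter only through $\ln\Lambda$.

## IV. Application to games with uncertain costs

Suppose now that $x^j$ ranges over a fixed convex body in $\mathbb R^m$, and that

$$
J^j(x;\delta)=f^j(x)+\varphi^j(x^j;\delta). \tag{6}
$$

Here $f^j$ is continuously differentiable and convex in $x^j$. The term $\varphi^j$ is continuous and convex in $x^j$, with $|\varphi^j|\le\Gamma$ for some $\Gamma>0$. The demand-response model of [1] has this form.

In a *sampled robust equilibrium* [1], each player minimizes $f^j(x)+t^j$ subject to $t^j\ge\varphi^j(x^j;\delta_i)$ for all $i$. Its risk is $V^j=\mathbb P\{\varphi^j(x^j;\delta)>t^j\}$, the probability of exceeding the predicted cost. The a-priori bound in [1, Cor. 2] uses the dimension $n+M$.

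**Corollary 3 (Uncertain costs).**

(i) Corollary 1 applies to the game in the variables $(x^j,t^j)$, with $-\Gamma\le t^j\le2\Gamma$. Its $\eta$-contracted equilibria satisfy $V^j\le\varepsilon_{m+1}(\eta,\beta)$ with confidence $1-\beta$.

(ii) For every $m\ge1$ and $\gamma>0$, there is a game (6) with piecewise affine $\varphi^j$ whose worst-case subgradient operator is strongly monotone for all samples. For $N\ge n+M$ and $0<\varepsilon<1/(m+1)-\gamma$, its sampled robust equilibrium satisfies
$$\mathbb P^N[V^M>\varepsilon]\ge B_{N,n+M}(\varepsilon+\gamma).$$

*Proof.* See the Appendix. ∎

## V. Conclusion

With shared samples, the worst-case risk of one player at the exact equilibrium is set by the dimension of the whole game. A relative tolerance $\eta$ replaces the number of players by at most a multiple of $\ln(1/\eta)$, and this is optimal in the range of Corollary 2.

We have not optimized the constants in (4), and we do not know whether its $\ln m$ factor is needed when $\eta$ is constant. It also remains open how far the order $Mm/N$ can be reduced at zero tolerance by procedures other than allocation rules.

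## Appendix

### Proof of Theorem 1

Each player will read, from its predecessor's decision, which samples earlier players have relied on. Its cost then steers it to a region where those samples impose no requirement. Neutralizing samples once they have been identified is an idea from adaptive data analysis [17]. The resulting sequence of programs mimics the cascade of constraint removals in [18].

*Step 1: many programs in one polyhedron.* Let $\mathbf 1$ be the all-ones vector and $e_l$ the coordinate vectors. For $w\in\mathbb R$, define

$$
T_w(x)=x-we_1-\big(2w(x_1-x_2)-w^2\big)\mathbf 1,\qquad x\in\mathbb R^m.
$$

This affine map has determinant one and satisfies $T_w(x+t\mathbf 1)=T_w(x)+t\mathbf 1$.

Suppose $y=T_w(x)\in[0,1]^m$, and let $d=w-w'$ satisfy $|d|\ge4$. Since $x_1-x_2=w+y_1-y_2$, we have, coordinatewise,

$$
T_{w'}(x)=y+de_1+d\big(d+2(y_1-y_2)\big)\mathbf 1\ \ge\ (d^2-3|d|)\mathbf 1\ \ge\ 4\cdot\mathbf 1. \tag{7}
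$$

*Step 2: the constraints.* Fix an integer $Q\ge M/\gamma$. Let $\delta=(l,u)$ be uniform on $\{1,\dots,m\}\times[0,1)$. Call $l$ its *class* and $(l,\lfloor Qu\rfloor)$ its *cell*.

Choose rationally independent numbers $p_{l,q}\in(0,1)$, one for each cell $(l,q)$, decreasing in $q$. Choose $\theta>0$ so small that, for each $l$, the intervals $I_{l,q}=[p_{l,q}-\theta,p_{l,q}]$ are disjoint and contained in $(0,1)$. Then $v_l(u)=p_{l,\lfloor Qu\rfloor}-\theta u$ is positive and strictly decreasing in $u$.

Assign to each set $A$ of cells a distinct multiple of four, $w_A$. Put $g_A(l,u)=0$ if the cell of $(l,u)$ is in $A$, and $g_A(l,u)=v_l(u)e_l$ otherwise. Let $\mathcal X_0^j$ be a cube containing all the sets $T_{w_A}^{-1}([0,2]^m)$, and define

$$
\mathcal X^j_\delta=\{x\in\mathcal X^j_0:\ T_{w_A}(x)\ge g_A(\delta)\ \text{for all }A\}. \tag{8}
$$

By (7) and the translation identity, all these sets contain a common neighbourhood of $T_{w_\emptyset}^{-1}(\mathbf 1)+\frac12\mathbf 1$. Inequality (7) also gives, for $b\in[0,1]^m$,

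$$
T_{w_A}^{-1}(b)\in\mathcal X^j_\delta\iff b\ge g_A(\delta). \tag{9}
$$

*Step 3: the costs.* Consider the sets $T_{w_A}^{-1}(E_1\times\dots\times E_m)$, where each $E_l$ is $\{0\}$ or one of the $I_{l,q}$. Call them *tiles*. There are finitely many tiles, they are compact, and by (7) they are pairwise disjoint. Hence there is a smooth function $\omega:\mathbb R^m\to\mathbb R$ that equals $w_{A^+}$ on each tile, where
$$A^+=A\cup\{(l,q):E_l=I_{l,q}\}.$$
Set

$$
J^j(x)=\tfrac12\kappa^j\,\|T_{\omega(x^{j-1})}(x^j)\|^2,
$$

reading $\omega(x^0)$ as $w_\emptyset$.

The Jacobian $DF$ is block bidiagonal. By compactness, there are $\lambda,C>0$, independent of $\kappa$, such that on $\mathcal X_0$ its $j$th diagonal block is at least $\lambda\kappa^jI$ and its $(j,j-1)$ block has norm at most $C\kappa^j$. For any $h=(h^1,\dots,h^M)$ it follows that

$$
h^\top DF\,h\ge(\lambda-C\sqrt\kappa)\sum_j\kappa^j\|h^j\|^2.
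$$

So $F$ is strongly monotone for small $\kappa>0$.

*Step 4: the equilibrium.* Fix any allocation $S_1,\dots,S_M$. Starting from $A_1=\emptyset$, define

$$
b^j=\max_{i\in S_j}g_{A_j}(\delta_i),\qquad x^j=T_{w_{A_j}}^{-1}(b^j),\qquad
A_{j+1}=A_j\cup\{(l,q):b^j_l\in I_{l,q}\}.
$$

The maximum is coordinatewise, and is zero if $S_j$ is empty.

By induction, $\omega(x^{j-1})=w_{A_j}$. The point $x^j$ is feasible by (9). Since $b^j\ge0$, every feasible $y$ satisfies $\|T_{w_{A_j}}(y)\|\ge\|b^j\|$. Thus $x^j$ is a best response, and $x$ is the equilibrium.

Among the samples of $S_j$ in class $l$ whose cells are outside $A_j$, say that player $j$ *selects* the one with the smallest $u$. Denote this value by $\tau^j_l$, and put $\tau_l^j=1$ if there is no such sample. No sample is selected twice, because its cell enters $A_{j+1}$.

By (9), $x^j$ violates the constraint of $(l,u)$ exactly when $u<\tau^j_l$ and the cell of $(l,u)$ is outside $A_j$. The cells in $A_j$ have total probability at most $M/Q\le\gamma$. Therefore

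$$
V^j(x^j)\ge\frac1m\sum_{l=1}^m\tau^j_l-\gamma. \tag{10}
$$

Now suppose all players use all samples. The sampled values of $u$ are almost surely distinct. Deleting unselected samples leaves the recursion unchanged. Deleting a sample selected by player $j$ leaves the earlier players unchanged and alters $b^j$. So the selected samples are exactly the support samples, and they reproduce $x_\star$. The game is regular.

*Step 5: the distribution.* Let $u_{l,(j)}$ be the $j$th smallest sampled value in class $l$, or $1$ if that class has fewer than $j$ samples. Put $R_j=\frac1m\sum_lu_{l,(j)}$.

When all samples are used, the successive selections in each class are increasing. Hence $\tau^j_l\ge u_{l,(j)}$, and (10) gives $V^j(x^j_\star)\ge R_j-\gamma$.

On $(0,1/m)^m$, the variables $r_l=u_{l,(j)}/m$ have joint density

$$
\frac{N!}{((j-1)!)^m\,(N-jm)!}\ \prod_l r_l^{\,j-1}\ \Big(1-\sum_lr_l\Big)^{N-jm}.
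$$

This is a Dirichlet density, under which $\sum_lr_l$ has law $\mathrm{Beta}(jm,N-jm+1)$. For $t<1/m$, the event $R_j\le t$ forces every $r_l<1/m$. Thus $\mathbb P^N[R_j>t]=B_{N,jm}(t)$, which proves (i). Taking $j=M$, letting $\gamma\to0$ and using (2) gives (3), after relabelling the players.

For an arbitrary allocation, the selected samples are still distinct, so $\sum_j\tau^j_l\ge\sum_ju_{l,(j)}$ for each $l$. By (10), for every realization of the samples,
$$\sum_jV^j(x^j)\ge\sum_jR_j-M\gamma.$$

If class $l$ contains $N_l$ samples, then
$$\mathbb E[u_{l,(j)}\mid N_l]=\min\Big\{1,\frac j{N_l+1}\Big\}\ge\frac j{N_l+j}.$$
Since $\mathbb E N_l=N/m$, Jensen's inequality gives $\mathbb ER_j\ge jm/(N+jm)\ge jm/(N+n)$. Averaging over $j$ proves (ii). ∎

### Proof of Theorem 2

We use two published results.

- **Quantitative Helly theorem** [16, Thm. 1.1]. If a finite family of convex sets in $\mathbb R^m$ has intersection $K$ of positive volume, then some subfamily of at most $2m$ sets has intersection of volume at most $H_m\operatorname{vol}K$.
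- **Skew set-pair inequality** [19]. Let $(P_s,I_s)_{s=1}^r$ be pairs of sets with $|P_s|\le a$, $|I_s|\le b$ and $P_s\cap I_s=\emptyset$. If $P_s\cap I_t\ne\emptyset$ whenever $s<t$, then $r\le\binom{a+b}{b}$.

Together they give a counting inequality for volumes. It takes the place of the usual count of support constraints.

**Lemma 1.** Let $X_1,\dots,X_{N+k}\subset\mathbb R^m$ be compact convex sets whose intersection has nonempty interior, where $N,k\ge1$. For each set $I$ of $k$ indices, put
$$K_I=\bigcap_{i\notin I}X_i,\qquad C_I=K_I\setminus\bigcup_{i\in I}X_i.$$
Then

$$
\sum_{|I|=k}\frac{\operatorname{vol}C_I}{\operatorname{vol}K_I}\le H_m\binom{2m+k}k.
$$

*Proof.* We remove the index sets $I$ in rounds. In round $s$, choose a remaining set $I_s$ for which $\operatorname{vol}K_{I_s}$ is smallest. The quantitative Helly theorem gives a set $P_s$ of at most $2m$ indices, disjoint from $I_s$, with

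$$
\operatorname{vol}\bigcap_{i\in P_s}X_i\le H_m\operatorname{vol}K_{I_s}.
$$

Remove every remaining $I$ that is disjoint from $P_s$. This includes $I_s$, so the process terminates.

The sets $C_I$ are pairwise disjoint, since a point of $C_I$ violates exactly the constraints in $I$. Each $I$ removed in round $s$ satisfies $C_I\subseteq\bigcap_{i\in P_s}X_i$ and $\operatorname{vol}K_I\ge\operatorname{vol}K_{I_s}$. Hence each round contributes at most $H_m$ to the sum.

If $s<t$, then $I_t$ survived round $s$, so it meets $P_s$. By the skew set-pair inequality, there are at most $\binom{2m+k}k$ rounds. ∎

We now prove the theorem. Drop the player index, so that $V$ denotes the individual risk, and take $k$ as in (4). Define

$$
\|V\|_k=\Big(\frac1{\operatorname{vol}K}\int_KV(y)^k\,dy\Big)^{1/k}.
$$

*Step 1: the average risk over $K$.* Draw $k$ further samples, and let $I=\{N+1,\dots,N+k\}$. A fixed point $y$ violates all of them with probability $V(y)^k$. By Fubini's theorem,
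$$\mathbb E\|V\|_k^k=\mathbb E\,\frac{\operatorname{vol}C_I}{\operatorname{vol}K_I}.$$
By exchangeability, the right side is the same for every $I$ of size $k$. Lemma 1 then gives

$$
\mathbb E\|V\|_k^k\le H_m\frac{\binom{2m+k}k}{\binom{N+k}k}
=H_m\prod_{i=1}^k\frac{2m+i}{N+i}\le H_m\Big(\frac{2m+k}{N+1}\Big)^k.
$$

By Markov's inequality, with probability at least $1-\beta$,

$$
\|V\|_k\le\Big(\frac{H_m}\beta\Big)^{1/k}\,\frac{2m+k}{N+1}. \tag{11}
$$

*Step 2: from the average to every point of $K_\eta$.* Let $x=(1-\eta)x_0+\eta c$, where $x_0\in K$ and $c$ is any centre of $K$. Put $\sigma=\eta/(m+1)$.

For $y\in K$, the point $\bar y=c+(c-y)/m$ lies in $K$. So does the convex combination

$$
y'\doteq x+\sigma(x-y)=(1+\sigma)(1-\eta)\,x_0+\sigma\eta\,c+\sigma m\,\bar y.
$$

The point $x$ lies on the segment from $y$ to $y'$. A convex set that excludes $x$ must exclude one of these endpoints. Thus
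$$V(x)\le V(y)+V(y').$$

The map $y\mapsto y'$ sends $K$ into $K$ and multiplies volumes by $\sigma^m$. Taking $L^k$ norms over $y$ uniform in $K$ yields

$$
V(x)\le(1+\sigma^{-m/k})\|V\|_k\le2\sigma^{-m/k}\|V\|_k.
$$

This holds for all $x\in K_\eta$ at once. Our choice of $k$ ensures $\big(H_m/(\beta\sigma^m)\big)^{1/k}\le e$. Combining with (11) proves the theorem. ∎

### Proof of Theorem 3

*Step 1: the game.* Put $r=\lfloor m/2\rfloor$ and $d=m-r\ge2$, and let

$$
\ell=\min\Big\{Mr,\ \Big\lfloor\frac{d-1}4\log_2\frac1\eta\Big\rfloor\Big\}.
$$

We have $r\ge m/3$ and $d-1\ge m/4$, and the argument of the floor exceeds one. Hence $\ell\ge\frac m{32}\min\{M,\ln(1/\eta)\}$.

We choose unit vectors $\nu_b\in\mathbb R^d$, indexed by $b\in\{0,1\}^\ell$, and a number $\alpha\in(2\eta,1)$, such that
$$\nu_b^\top\nu_{b'}\le1-\alpha\qquad(b\ne b').$$
For $\eta=0$, take distinct vectors and a small $\alpha$. For $\eta>0$, take $\alpha=3\eta$. By volume comparison, a maximal $\sqrt{6\eta}$-separated subset of the unit ball of $\mathbb R^{d-1}$ has at least
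$$(6\eta)^{-(d-1)/2}\ge\eta^{-(d-1)/4}\ge2^\ell$$
points. Lifting them to the upper unit hemisphere gives the required vectors.

Player $j$ chooses $x^j=(a^j,z^j)$, with $a^j\in[0,1]^r$ and $z^j$ in the unit ball of $\mathbb R^d$. Write $a=(a^1,\dots,a^M)$.

The scenario $\delta\in\mathbb R^{Mr}$ has independent coordinates. Each of the first $\ell$ is uniform on $[1/2,3/4]$ with probability $p=1/(N+1)$, and is zero otherwise. The remaining coordinates are zero. Let $\pi(\delta)\in\{0,1\}^\ell$ indicate which of the first $\ell$ coordinates are positive. With $\delta^j$ the $j$th block of $\delta$, the constraints of player $j$ are

$$
a^j\ge\delta^j,\qquad \nu_b^\top z^j\le1-\alpha\quad\text{for every $b$ such that }\pi(\delta)\not\le b. \tag{12}
$$

They all hold on the product of $[3/4,1]^r$ and the ball of radius $1-\alpha$.

For each $b$, let $U_b$ be the set of $a\in[0,1]^{Mr}$ with $a_l\le1/4$ where $b_l=0$, and $a_l\ge1/2$ where $b_l=1$. These compact sets are disjoint. Choose a smooth map $h$ that equals $\nu_b$ on a neighbourhood of each $U_b$. All players have the cost

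$$
J=\tfrac12\|a\|^2+\tfrac\kappa2\sum_j\|z^j-h(a)\|^2.
$$

On $\mathcal X_0$, the second derivative of $J$ in a direction $(\dot a,\dot z)$ is at least
$$(1-C\kappa)\|\dot a\|^2+\kappa\sum_j\|\dot z^j-Dh(a)\dot a\|^2,$$
with $C$ independent of $\kappa$. So $J$ is strongly convex for small $\kappa$, and the equilibrium is its constrained minimizer.

*Step 2: the equilibria.* Let $a_\star=\max_i\delta_i$, coordinatewise, and $b=\pi(a_\star)$. Since $\pi(\delta_i)\le b$, no sample imposes the inequality indexed by $b$ in (12). The vector $\nu_b$ satisfies the inequalities indexed by all $b'\neq b$.

Therefore the profile with $a=a_\star$ and all $z^j=\nu_b$ is feasible. It minimizes both terms of $J$, so it is $x_\star$. Almost surely, each positive coordinate of $a_\star$ is attained by exactly one sample. These samples are the support samples, and they determine $x_\star$. The game is regular.

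A decision that is $\eta$-close to $x^j_\star$ satisfies

$$
\|z^j-\nu_b\|\le2\eta. \tag{13}
$$

We check that the contracted equilibrium also satisfies (13). Each contracted set is the product of a box in $a^j$ and a convex set in $z^j$. Take each $a^j$ at the lower corner of its box. Then $a_\star\le a\le a_\star+\eta\mathbf 1$, so $a\in U_b$ and $Dh(a)=0$. Take $z^j$ to be the projection of $\nu_b$ on the second factor. This profile satisfies the first-order conditions, so it is the contracted equilibrium. The second factor contains $(1-\eta)\nu_b+\eta c$ for some $\|c\|\le1$, which gives (13).

*Step 3: the risk.* By (13), $\nu_b^\top z^j\ge1-2\eta>1-\alpha$. So the decision violates (12) for every $\delta$ with $\pi(\delta)\not\le b$. Let $R=\mathbb P\{\pi(\delta)\not\le b\}$.

Each of the first $\ell$ coordinates is zero in all $N$ samples and positive in a new one with probability $p(1-p)^N\ge1/(e(N+1))$. These events are independent. Hence

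$$
\mathbb E[R]=1-\big(1-p(1-p)^N\big)^\ell\ge1-\exp\Big(-\frac{\ell}{e(N+1)}\Big).
$$

Since $32e<100$, the theorem follows. ∎

### Proof of Theorem 4

We change variables from the perturbation to a point that determines the solution, as in the analysis of objective perturbation [20].

Fix the samples. For $y\in K^j$, let $\zeta(y)$ be the unique equilibrium of the other players when $x^j=y$. Adding the variational inequalities for $\zeta(y)$ and $\zeta(y')$ gives
$$\mu\|\zeta(y)-\zeta(y')\|^2\le L\|y-y'\|\,\|\zeta(y)-\zeta(y')\|.$$
Therefore $\Phi(y)=F^j(y,\zeta(y))$ is Lipschitz with constant $L(1+L/\mu)$.

Let $\Pi$ be the projection on $K^j$, and put $z=x_\xi^j-(\Phi(x^j_\xi)+\xi)/L$. The optimality condition of player $j$ reads $x^j_\xi=\Pi z$. Consequently,

$$
\xi=\Psi(z)\doteq L(\Pi z-z)-\Phi(\Pi z).
$$

Both $\Pi$ and $I-\Pi$ are nonexpansive, so $\Psi$ is Lipschitz with constant $L(2+L/\mu)$. Moreover, $z$ lies in a ball $Z$ of radius $D+(G+\rho)/L$ that does not depend on the samples. Thus

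$$
\operatorname{vol}\{\xi:\|\xi\|\le\rho,\ V^j(x_\xi^j)>\varepsilon\}\le\big(L(2+L/\mu)\big)^m\operatorname{vol}\{z\in Z:V^j(\Pi z)>\varepsilon\}.
$$

For fixed $z$, the point $\Pi z$ is obtained by minimizing $t$ subject to $\|y-z\|^2\le t$ and $y\in K^j$. This is a convex scenario program in $m+1$ variables, with a unique solution and a feasible set with nonempty interior. By [3, Thm. 1], its risk exceeds $\varepsilon$ with probability at most $B_{N,m+1}(\varepsilon)$.

Take expectations over the samples and divide by the volume of the ball of radius $\rho$. The resulting factor is $\Lambda^m$. ∎

### Proof of Corollary 3

*First claim.* The sets $\{(x^j,t^j):\varphi^j(x^j;\delta)\le t^j\le2\Gamma\}$ are compact and convex. They all contain the product of the action set and $[\Gamma,2\Gamma]$. With the costs $f^j(x)+t^j$, the Standing Assumption holds in dimension $m+1$, and Corollary 1 applies.

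*Second claim.* Use the construction of Theorem 1 in dimension $m+1$. Write its points as $a+t\mathbf 1$, where $a\in\mathbf 1^\perp\cong\mathbb R^m$ is the action.

For small $\theta$, the projections of the tiles on $\mathbf 1^\perp$ are pairwise disjoint. Tiles with different $A$ have disjoint ranges of $x_1-x_2$. For the same $A$ and $\theta=0$, two distinct tiles with equal projections would give points with $y-y'=t\mathbf 1$ and $t\ne0$. Then $y_1-y_1'=y_2-y_2'\neq0$, contrary to rational independence. Disjointness persists for small $\theta>0$.

We may therefore take $\omega$ to depend on $a$ alone. Let the action set be a ball containing the projections of all the sets $T_{w_A}^{-1}([0,1]^{m+1})$, and define

$$
\phi(a;\delta)=\max_{A,l}\big(g_A(\delta)-T_{w_A}(a)\big)_l,
$$

$$
J^j=\kappa^j\Big[\phi(a^j;\delta)+\frac{\mathbf 1^\top T_{\omega(a^{j-1})}(a^j)}{m+1}+\frac\chi2\|a^j\|^2\Big],\qquad\chi>0.
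$$

The inequality $t\ge\phi(a;\delta)$ says exactly that $a+t\mathbf 1$ satisfies the inequalities in (8).

In the coordinates $y=T_{w_{A_j}}(a^j+t\mathbf 1)$, the epigraphic cost of player $j$ is proportional to $\mathbf 1^\top y/(m+1)+\chi\|a^j\|^2/2$. This function is convex. For small $\chi$, all its partial derivatives are positive on $[0,1]^{m+1}$. So $y=b^j$ minimizes it over $\{y\ge b^j\}$, and this point is feasible by (7). The equilibrium and the risks are thus those of Step 4 in the proof of Theorem 1. Step 5 gives the bound in dimension $M(m+1)=n+M$.

Finally, the subdifferentials of the terms $\kappa^j\max_i\phi(a^j;\delta_i)$ form a monotone operator. The smooth terms give a block bidiagonal Jacobian with diagonal blocks $\kappa^j\chi I$. As in Step 3, the sum is strongly monotone for small $\kappa$. ∎
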